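# A polynomial time algorithm for submodular $k$-partition with a fixed number of parts and fixed size or divisibility constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimum $k$-partitions of a submodular function on $n$ elements under side constraints. Our first result is a deterministic $n^{O(\ell k^5\log^2k)}$-time algorithm for the case in which the part sizes must satisfy prescribed lower bounds, each at most $\ell$. This solves the size-constrained problem of Guinez and Queyranne for all fixed $k$ and $\ell$. In the value oracle model, the exponent must grow linearly with $\ell$. More generally, for fixed $k$ and $M$, we compute from the function alone a list of polynomially many $k$-partitions that contains an optimal solution for every feasible constraint with an exchange property that we call $M$-flexibility. As a consequence, for fixed $k\ge3$ and $m$, the problem in which every part has size $\rho$ modulo $m$ is solvable in polynomial time if $\rho\equiv0$, and is NP-hard otherwise.

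**Keywords** Submodular function · Partition · Size constraint · Congruency constraint · Polynomial time

**Mathematics Subject Classification** 90C27

## 1 Introduction

Let $f:2^V\to\mathbb R$ be a function on a set $V$ of $n$ elements, given by a value oracle. We assume that $f$ is *submodular*, that is, $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$. A *$k$-partition* divides $V$ into $k$ nonempty parts, and its value is the sum of $f$ over the parts. This paper is about minimizing the value when the parts must satisfy additional constraints.

Without constraints, the problem contains minimum $k$-cut in graphs and hypergraphs. Goldschmidt and Hochbaum [8] proved that the graph problem is polynomial for fixed $k$ and NP-hard when $k$ is part of the input. For hypergraphs and fixed $k$, Chandrasekaran, Xu and Yu [6] gave a randomized algorithm, and Chandrasekaran and Chekuri [5] gave a deterministic one. For general submodular functions, polynomial algorithms were given by Queyranne [19] for $k=2$, Okumoto et al. [16] for $k=3$, Hirayama et al. [11] for $k=4$, and Liu, Shi and Xu [14] for $k=5$.

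The last three algorithms each rely on a problem with fewer parts and with lower bounds on their sizes. Guinez and Queyranne [10] formulated this problem in general. For $w=(w_1,\dots,w_j)$ with $j\le k$, a $k$-partition is *$w$-size* if its $i$th smallest part has at least $w_i$ elements for each $i\le j$. A minimum $w$-size partition can be found in polynomial time for $k=2$ and fixed $w$, for $k=3$ and $w=(1,\ell)$ with $\ell$ fixed [11], and for $k=4$ and $w=(1,1,2)$ [14]. Each new case has needed its own analysis of how two optimal partitions intersect. For the special case of hypergraph $k$-cut, Beideman, Chandrasekaran and Xu [3] gave a randomized polynomial algorithm for all fixed $k$ and $w$.

Congruency constraints have been studied for the choice of a single set. Examples are minimum odd cuts [18], minimum even cuts [2], and submodular minimization modulo a fixed prime power [15]. We are not aware of corresponding algorithms for partitions of a submodular function into three or more parts.

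**Our results** All algorithms below are deterministic.

1. If every entry of $w$ is at most $\ell$, a minimum $w$-size $k$-partition can be found in $n^{O(\ell k^5\log^2k)}$ time (Theorem 6.1). For fixed $k$ and $\ell$, every deterministic algorithm needs $\Omega(n^{(k-1)\ell})$ evaluations of $f$ when $w=(\ell)$. So for each fixed $k\ge2$, the best possible exponent is $\Theta(\ell)$.
2. Given only $f$, $k$ and $M$, we compute in $n^{O(M^2k^5\log^2k)}$ time a list that contains a minimum member of *every* nonempty $M$-flexible family of $k$-partitions (Theorem 6.2). Flexibility is defined in Sect. 2. It covers constant lower bounds on sizes, zero-sum conditions in a fixed finite abelian group, a bounded number of forbidden part sizes, and any fixed number of unions and intersections of these.
3. For fixed $k\ge3$, $m$ and $\rho$, finding a minimum $k$-partition whose part sizes are all congruent to $\rho$ modulo $m$ is polynomial if $\rho\equiv0\pmod m$, and NP-hard otherwise (Theorem 6.3). The modulus need not be a prime power.

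The first result includes the unconstrained problem for every fixed $k$. Through the reduction in [16], it also gives a deterministic algorithm for size-constrained hypergraph $k$-cut.

We do not compare an optimal $k$-partition with an optimal $(k-1)$-partition. Instead, we show that some union of its parts lies in a computable family of bounded VC-dimension. If the dimension were large, we could build many disjoint sets, all of whose groupings give cheaper partitions. A flexible constraint accepts one of these groupings.

Several ingredients come from earlier work. Inequality (1) below is the exchange behind the "cross" of [10, 11]. Minimum terminal cuts are used to recover parts in [5, 8], and small generating sets are used for congruency constraints in [15]. The disjoint sets we build resemble the anemones of matroid connectivity theory [17]. The counting argument in Lemma 4.4 is adapted from Alon et al. [1]. The algorithm of [3] is already oblivious to the vertex weights in its size constraints.

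Section 2 contains the definitions. Section 3 states the structure theorem and the algorithm, and Sect. 4 proves the theorem. Section 5 applies it to constraints. Section 6 gives the running time and the lower bounds, and Sect. 7 concludes.

## 2 Preliminaries

Throughout, $2\le k\le n$, logarithms have base 2, and $[q]=\{1,\dots,q\}$. For a family $\mathscr Y$ of sets, $f(\mathscr Y)=\sum_{Y\in\mathscr Y}f(Y)$. For indexed sets $C_a$, we write $C_I=\bigcup_{a\in I}C_a$. A partition is *$\ell$-size* if all its parts have at least $\ell$ elements. Evaluations, arithmetic operations and comparisons take unit time.

**Constraints** A family $\mathscr F$ of $k$-partitions of $V$ is *$\ell$-local* if membership of a partition depends only on its parts with fewer than $\ell$ elements. The $w$-size partitions form an $\ell$-local family for $\ell=\max_iw_i$.

An *$(M,q)$-array* in a set $Q$ is a collection $\mathscr C$ of pairwise disjoint nonempty sets $C_{aj}$, for $a\in[M]$ and $j\in[q]$, whose union is a proper subset of $Q$. For nonempty $I\subseteq[M]$, let $\mathscr C_I$ be the $(q+1)$-partition of $Q$ that consists of the $q$ sets $\bigcup_{a\in I}C_{aj}$ and the remainder of $Q$.

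**Definition 2.1** A family $\mathscr F$ of $k$-partitions of $V$ is *$M$-flexible* if the following holds. Let $\mathscr Y\in\mathscr F$, and let $\mathscr Z\subseteq\mathscr Y$ consist of $r\ge2$ parts, each with at least $M$ elements. Then for every $(M,r-1)$-array $\mathscr C$ in the union of $\mathscr Z$, there is a nonempty $I\subseteq[M]$ such that $(\mathscr Y\setminus\mathscr Z)\cup\mathscr C_I\in\mathscr F$.

**Normalization** After subtracting a constant, we have $f(\emptyset)=0$. We also assume that distinct partitions of the same set have distinct values. To arrange this, we follow [14, Sect. 2.1]. Number the pairs $e\in\binom V2$ by distinct integers $\nu(e)\le\binom n2$, and add to $f$ the submodular function $-\varepsilon\sum_{e\in\binom X2}2^{\nu(e)}$ for a sufficiently small $\varepsilon>0$. A minimum member of any family for the new function is also minimum for the old one. Our algorithm only adds, subtracts and compares function values, and minimizes submodular functions. With the fully combinatorial algorithm of [12] for the last task, $\varepsilon$ can be treated symbolically.

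For disjoint sets $A$ and $B$, let
$$\lambda(A,B)=f(A)+f(B)-f(A\cup B).$$
By submodularity, $\lambda$ is nonnegative and is nondecreasing in each argument. For any submodular function $h$, any set $X$ and pairwise disjoint sets $B_1,\dots,B_q$, applying submodularity $q$ times gives
$$h(X)+\sum_{j=1}^qh(B_j)\ \ge\ h(X\cup B_{[q]})+\sum_{j=1}^qh(X\cap B_j).\tag{1}$$

**Closures** A function $h:2^E\to\mathbb R$ is *posimodular* if $h(X)+h(X')\ge h(X\setminus X')+h(X'\setminus X)$ for all $X,X'\subseteq E$. We call $h$ *regular* if it is submodular, posimodular and injective.

**Lemma 2.1** *Let $B_0\ne\emptyset,B_1,\dots,B_q$ be pairwise disjoint subsets of $V$ with union $P$. Then $h(X)=f(P\setminus X)+\sum_{j=1}^qf(X\cap B_j)$ is regular on the subsets of $P\setminus B_0$.*

*Proof* Each term is submodular. The number $h(X)$ is the value of a partition of $P$ in which $P\setminus X$ is the part containing $B_0$, so $h$ is injective. By (1),
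$$f(P\setminus X')+\sum_jf(X\cap B_j)\ \ge\ f\big(P\setminus(X'\setminus X)\big)+\sum_jf\big((X\setminus X')\cap B_j\big).$$
Adding the same inequality with $X$ and $X'$ exchanged gives posimodularity. □

Let $h$ be regular on $2^E$. The *closure* $\operatorname{cl}(A)$ of $A\subseteq E$ is the minimizer of $h$ among the supersets of $A$, and $\kappa(A)=h(\operatorname{cl}(A))$. The function $\kappa$ is nondecreasing. A set $Z$ is *independent* if $z\notin\operatorname{cl}(Z\setminus\{z\})$ for all $z\in Z$.

**Lemma 2.2** *For all $A,B,X\subseteq E$, the following hold.*

*(i) $h(X\cap\operatorname{cl}(B))\le h(X)$.*

*(ii) If $A\subseteq\operatorname{cl}(B)$, then $\operatorname{cl}(A)\subseteq\operatorname{cl}(B)$.*

*(iii) Disjoint subsets of an independent set have disjoint closures.*

*Proof* Statement (i) follows from submodularity and $h(X\cup\operatorname{cl}(B))\ge h(\operatorname{cl}(B))$. For (ii), apply (i) to $X=\operatorname{cl}(A)$ and use the uniqueness of the minimizer.

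For (iii), let $A$ and $B$ be the two subsets. By independence and (ii), we have $A\subseteq\operatorname{cl}(A)\setminus\operatorname{cl}(B)$ and $B\subseteq\operatorname{cl}(B)\setminus\operatorname{cl}(A)$. These differences have values at least $\kappa(A)$ and $\kappa(B)$, respectively, and posimodularity forces equality. Hence $\operatorname{cl}(A)\setminus\operatorname{cl}(B)=\operatorname{cl}(A)$. □

## 3 Unions of parts

Let $\mathscr Y=\{Y_1,\dots,Y_r\}$ be a partition of a set $Q\subseteq V$. A set $T\subseteq Q$ is an *anchor* of $\mathscr Y$ if it meets every part and
$$f(Y_i\cup X)+\sum_{j\ne i}f(Y_j\setminus X)\ \ge\ f(\mathscr Y)\qquad\text{for all }i\in[r]\text{ and }X\subseteq Q\setminus T.\tag{2}$$
In other words, no expansion move in the sense of [4] improves $\mathscr Y$ while leaving $T$ in place.

A *$(p,c)$-obstruction* for $(\mathscr Y,T)$ consists of pairwise disjoint sets $C_1,\dots,C_p\subseteq Q\setminus T$, each with at least $c$ elements, with the following property. For all pairwise disjoint nonempty $I_1,\dots,I_{r-1}\subseteq[p]$, the partition of $Q$ into $C_{I_1},\dots,C_{I_{r-1}}$ and the remainder has value less than $f(\mathscr Y)$.

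Let $\sigma$ be the least positive integer with $\sigma>k^2\log^2(e\sigma)$. Then $\sigma=O(k^2\log^2k)$. In Sect. 4 we define a procedure UNIONS$(Q,T,d)$, which returns a family of nonempty proper subsets of $Q$ and has no knowledge of $\mathscr Y$.

**Theorem 3.1** *Let $2\le r\le k$, and let $p$, $c$ and $d$ be positive integers with $d\ge4\sigma p(p+1)c$. Let $\mathscr Y$ be an $r$-partition of $Q$ with anchor $T$. If $(\mathscr Y,T)$ has no $(p,c)$-obstruction, then* UNIONS$(Q,T,d)$ *contains a union of parts of $\mathscr Y$.*

### 3.1 The algorithm

The algorithm first guesses the small parts. On the remaining set, it guesses an anchor and a union of parts, and recurses on this union and on its complement. It keeps every partition that it finds. See Fig. 1.

```
LIST(f, k, d):
  for each family 𝒮 of at most k disjoint nonempty sets of size ≤ d
      Q ← V minus the union of 𝒮
      if |𝒮| = k and Q = ∅
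          add candidate 𝒮
      if |𝒮| < k and Q ≠ ∅
          add candidate 𝒮 ∪ 𝒳 for each 𝒳 ∈ SPLIT(Q, k − |𝒮|)
  return all candidates

SPLIT(Q, r):
  if r = 1
      return the single partition {Q}
  for T ⊆ Q with 2 ≤ |T| ≤ d
      for U ∈ UNIONS(Q, T, d) and r' ∈ [r − 1]
          for 𝒳 ∈ SPLIT(U, r') and 𝒳' ∈ SPLIT(Q \ U, r − r')
              add candidate 𝒳 ∪ 𝒳'
  return all candidates
```
**Fig. 1** Compute the list of $k$-partitions

**Corollary 3.1** *Let $d\ge4\sigma p(p+1)c$. Let $\mathscr Y$ be a $k$-partition of $V$, and let $\mathscr S\subseteq\mathscr Y$ consist of parts with at most $d$ elements. Suppose that every $\mathscr Z\subseteq\mathscr Y\setminus\mathscr S$ with at least two parts, viewed as a partition of its union, has an anchor $T$ such that $|T|\le d$ and $(\mathscr Z,T)$ has no $(p,c)$-obstruction. Then $\mathscr Y\in$* LIST$(f,k,d)$.

*Proof* By Theorem 3.1 and induction on $|\mathscr Z|$, every nonempty $\mathscr Z\subseteq\mathscr Y\setminus\mathscr S$ is returned by SPLIT$(\bigcup\mathscr Z,|\mathscr Z|)$. □

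## 4 Proof of Theorem 3.1

Fix $Q$ and a nonempty $T\subseteq Q$, and let $g(X)=f(X)+f(Q\setminus X)$. This function is symmetric and submodular on $2^Q$, and hence posimodular. Its restriction to the subsets of $Q\setminus T$ is regular by Lemma 2.1. Except in Lemma 4.3, closures in this section refer to that restriction. Note that $\operatorname{cl}(\emptyset)=\emptyset$, since $g(X)\ge f(Q)=g(\emptyset)$.

**The procedure UNIONS** We try each way of dividing $T$ into nonempty sets $T_1$ and $T_2$. For all disjoint $A,B\subseteq Q\setminus T$ with $|A|+|B|\le d$, we compute
$$\alpha(A,B)=\min\{g(X):T_1\cup A\subseteq X\subseteq Q\setminus(T_2\cup B)\},$$
$$\beta(A,B)=\begin{cases}\lambda(\operatorname{cl}(A),\operatorname{cl}(B))&\text{if the two closures are disjoint,}\\ \infty&\text{otherwise.}\end{cases}$$
Both functions are nondecreasing in each argument.

Next we try each value $\gamma$ of $\alpha$ and each finite value $\mu$ of $\beta$. Call a pair $(A,B)$ *admissible* if

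- $\alpha(A,B)\le\gamma$, and
- $A$ and $B$ can be divided into possibly empty classes $A_1,\dots,A_k$ and $B_1,\dots,B_k$ such that $\beta(A_i,B_j)\le\mu$ for all $i$ and $j$.

Admissibility is preserved when $A$ and $B$ are replaced by subsets.

Order $Q\setminus T$ arbitrarily, and let $P_t$ be the set of its first $t$ elements. Let $\mathscr H_t$ consist of those $X\subseteq P_t$ for which $(Z\cap X,Z\setminus X)$ is admissible for every $Z\subseteq P_t$ with $|Z|\le d$. We have $\mathscr H_0=\{\emptyset\}$, and we obtain $\mathscr H_t$ by testing the two extensions of each member of $\mathscr H_{t-1}$. If some $\mathscr H_t$ has more than $n^d$ members, we abandon the current choice of $(T_1,T_2,\gamma,\mu)$. Otherwise we output $T_1\cup X$ for every $X$ in the last family.

The analysis uses four lemmas. The first two show that a suitable union of parts passes all the tests.

**Lemma 4.1** *If $T$ is an anchor of $\mathscr Y=\{Y_1,\dots,Y_r\}$ and $A\subseteq Y_i\setminus T$, then $\operatorname{cl}(A)\subseteq Y_i$.*

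*Proof* Let $X=\operatorname{cl}(A)$. Submodularity and (1) give
$$f(X)+f(Y_i)\ge f(X\cap Y_i)+f(Y_i\cup X),$$
$$f(Q\setminus X)+\sum_{j\ne i}f(Y_j)\ge f\big(Q\setminus(X\cap Y_i)\big)+\sum_{j\ne i}f(Y_j\setminus X).$$
Adding these and using (2), we get $g(X)\ge g(X\cap Y_i)$. Since $A\subseteq X\cap Y_i$, it follows that $X=X\cap Y_i$. □

**Lemma 4.2** *Let $\mathscr Y=\{Y_1,\dots,Y_r\}$ be a partition of $Q$ with $r\ge2$. There are a union $U$ of some but not all parts and a number $\mu^*\ge0$ such that*

*(i) $\lambda(Y_i,Y_j)\le\mu^*$ whenever $Y_i\subseteq U$ and $Y_j\subseteq Q\setminus U$, and*

*(ii) $g(U)+(r-2)\mu^*\le f(\mathscr Y)$.*

*Proof* Take a maximum spanning tree of the complete graph on the parts, with weights $\lambda(Y_i,Y_j)$. Delete a lightest edge of the tree, and let $\mu^*$ be its weight. Let $U$ be the union of the parts in one of the two components. Maximality of the tree gives (i).

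Build $U$ and $Q\setminus U$ by adding one part at a time along the $r-2$ remaining edges. When $Y_j$ is added to a union $B$ that contains one of its neighbors, we have $\lambda(B,Y_j)\ge\mu^*$. Thus $f(B\cup Y_j)\le f(B)+f(Y_j)-\mu^*$. Summing over the steps gives (ii). □

The next lemma turns an independent set into disjoint sets whose unions are all cheap. It is used again in Sect. 5, for a different function.

**Lemma 4.3** *Let $h$ be regular on $2^E$. Let $Z\subseteq E$ be independent and be divided into $2p(p+1)$ nonempty cells. Then there are pairwise disjoint sets $C_1,\dots,C_p\subseteq E$, each containing a cell, such that*

*(i) $h(C_I)<\kappa(Z)$ for every nonempty $I\subseteq[p]$, and*

*(ii) for all disjoint $I,I'\subseteq[p]$, there are disjoint $S,S'\subseteq Z$ with $C_I\subseteq\operatorname{cl}(S)$ and $C_{I'}\subseteq\operatorname{cl}(S')$.*

*Proof* Arrange the cells in $2p+2$ rows and $p$ columns, and identify each row with the union of its cells. Let $R$ and $R'$ be two rows with the largest values of $\kappa$, and call the other rows $L_1,\dots,L_{2p}$. Put
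$$b=\max_t\kappa(L_t),\qquad\delta=\kappa(Z)-b.$$
Any set that contains $R$, or $R'$, or all the rows $L_t$, has value at least $b$.

Let $G_a$ be the union of the cells of column $a$ that lie in $L_1,\dots,L_{2p}$. Define
$$A_a=\operatorname{cl}(R\cup G_a),\qquad A'_a=\operatorname{cl}(R'\cup G_a).$$
Each $A_a$ contains $R$ and has value at most $b+\delta$. By submodularity, $h(A_{[a]})\le h(A_{[a-1]})+\delta$ for $a\ge2$. Hence $h(A_{[p]})\le b+p\delta$, and likewise $h(A'_{[p]})\le b+p\delta$. One more application of submodularity shows that $X=A_{[p]}\cap A'_{[p]}$ satisfies
$$h(X)\le b+2p\delta.$$
By Lemma 2.2(iii), $A_a\cap A'_{a'}=\emptyset$ for $a\ne a'$. Therefore $X$ is the disjoint union of the sets $A_a\cap A'_a$.

The sets $E_t=\operatorname{cl}(L_t)$ are also pairwise disjoint. By (1),
$$\sum_{t=1}^{2p}h(X\cap E_t)\le h(X)+\sum_{t=1}^{2p}h(E_t)-h(X\cup E_{[2p]})\le(b+2p\delta)+2pb-b=2p\,\kappa(Z).$$
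Fix $t$ with $h(X\cap E_t)\le\kappa(Z)$, and let $C_a=A_a\cap A'_a\cap E_t$. These sets are pairwise disjoint, their union is $X\cap E_t$, and $C_a$ contains the cell $G_a\cap L_t$.

Statement (ii) holds with $S=R\cup G_I$ and $S'=R'\cup G_{I'}$. For $a\notin I$, the set $C_a\subseteq\operatorname{cl}(R'\cup G_a)$ is disjoint from $\operatorname{cl}(R\cup G_I)$. Hence
$$C_I=(X\cap E_t)\cap\operatorname{cl}(R\cup G_I),$$
and Lemma 2.2(i) gives $h(C_I)\le\kappa(Z)$. Finally, $C_I\subseteq E_t$ is disjoint from $R$, so $C_I\ne\operatorname{cl}(Z)$. As $h$ is injective, the inequality is strict. □

The last lemma removes the classes from the definition of admissibility. A statement of this type appears in [13]. We give a proof by the halving argument of [1].

**Lemma 4.4** *Let $s\ge1$ and $|Z|=\sigma s$. Let $\perp$ be a relation on ordered pairs of disjoint subsets of $Z$ that is preserved under taking subsets. Suppose that for every $A\subseteq Z$, the sets $A$ and $Z\setminus A$ can be divided into classes $A_1,\dots,A_k$ and $B_1,\dots,B_k$ with $A_i\perp B_j$ for all $i$ and $j$. Then there is $W\subseteq Z$ with $|W|=s$ such that $S\perp(W\setminus S)$ for all $S\subseteq W$.*

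*Proof* Suppose not. Write $Z=\{z_1,\dots,z_D\}$, where $D=\sigma s$, and put $x=s\log(e\sigma)$. Then $s\le x\le D$. We use the standard bound $\sum_{i\le y}\binom Di\le(eD/y)^y$ for $0<y\le D$.

For disjoint $A,B\subseteq\{z_1,\dots,z_t\}$, let $N_t(A,B)$ count the sets $W\subseteq\{z_{t+1},\dots,z_D\}$ such that
$$(A\cup S)\perp(B\cup(W\setminus S))\quad\text{for all }S\subseteq W.$$
Every counted set has fewer than $s$ elements, so $N_0(\emptyset,\emptyset)\le(e\sigma)^s=2^x$. For disjoint $A,B\subseteq\{z_1,\dots,z_{t-1}\}$, we have $N_{t-1}(A,B)\ge N_t(A,B)$, and
$$N_{t-1}(A,B)\ge N_t(A\cup\{z_t\},B)+N_t(A,B\cup\{z_t\}).\tag{3}$$
Indeed, a set $W$ counted by either term on the right is counted on the left. If it is counted by both terms, then $W\cup\{z_t\}$ is counted on the left as well.

Given $A^*\perp B^*$, scan $z_1,\dots,z_D$ while maintaining sets $A\subseteq A^*$ and $B\subseteq B^*$, initially empty. At step $t$, predict "left" if the first term on the right of (3) is at least the second, and predict "right" otherwise. A *mistake* occurs if we predict left and $z_t\in B^*$, or predict right and $z_t\in A^*$. We add $z_t$ to $B$ in the first case and to $A$ in the second. In all other cases, $A$ and $B$ are unchanged.

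The quantity $N_t(A,B)$ never increases, and each mistake at least halves it. It stays positive because $A\perp B$. So there are at most $x$ mistakes. Reverse the mistaken predictions, and let $P$ be the set of elements then marked left. We have $A^*\subseteq P$ and $P\cap B^*=\emptyset$. The set of mistaken elements determines the whole scan, and hence determines $P$. Thus at most $(eD/x)^x\le(e\sigma)^x$ sets $P$ arise over all pairs $A^*\perp B^*$.

Now take any $A\subseteq Z$, and let $P_{ij}$ be the set obtained from the pair $A_i\perp B_j$. Then $A=\bigcup_i\bigcap_jP_{ij}$. Counting the subsets of $Z$ gives
$$2^{\sigma s}\le(e\sigma)^{xk^2}=2^{sk^2\log^2(e\sigma)},$$
which contradicts the choice of $\sigma$. □

*Proof of Theorem 3.1* Take $U$ and $\mu^*$ from Lemma 4.2, and put $T_1=T\cap U$ and $T_2=T\setminus U$. Let $\gamma$ be the largest value of $\alpha$ that is at most $g(U)$, and let $\mu$ be the largest value of $\beta$ that is at most $\mu^*$. These exist because $\alpha(\emptyset,\emptyset)\le g(U)$ and $\beta(\emptyset,\emptyset)=0$.

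For every $Z\subseteq Q\setminus T$ with $|Z|\le d$, the pair $(Z\cap U,Z\setminus U)$ is admissible. The set $U$ witnesses the bound on $\alpha$. The classes $Z\cap Y_i$ witness the bound on $\beta$, by Lemmas 4.1 and 4.2(i). So the procedure outputs $U$, unless it abandons this choice.

Suppose that it does, so that $|\mathscr H_t|>n^d$ for some $t$. The Sauer–Shelah lemma [20, 21] states that a family of more than $\sum_{i<d}\binom ni$ subsets of an $n$-element set has all $2^d$ possible intersections with some $d$-element set. Hence there is a $d$-element set $Z$ such that $(A,Z\setminus A)$ is admissible for every $A\subseteq Z$.

Put $s=2p(p+1)c$, and choose disjoint $Z',Z''\subseteq Z$ with $\sigma s$ elements each. Let $X'$ and $X''$ attain $\alpha(Z',Z'')$ and $\alpha(Z'',Z')$, respectively. The sets $X'\setminus X''$ and $X''\setminus X'$ avoid $T$, and they contain $Z'$ and $Z''$, respectively. By posimodularity,
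$$\kappa(Z')+\kappa(Z'')\le g(X')+g(X'')\le2\gamma.$$
We may therefore assume that $\kappa(Z')\le\gamma$.

Apply Lemma 4.4 to $Z'$, where $A\perp B$ means $\beta(A,B)\le\mu$. We obtain $W\subseteq Z'$ with $|W|=s$ such that $\beta(S,S')\le\mu$ for all disjoint $S,S'\subseteq W$. In particular, $W$ is independent, and $\kappa(W)\le\gamma$. Divide $W$ into cells of size $c$, and let $C_1,\dots,C_p$ be the sets given by Lemma 4.3.

Let $I_1,\dots,I_{r-1}\subseteq[p]$ be nonempty and pairwise disjoint, and put $D_j=C_{I_j}$. By Lemma 4.3(ii), $\lambda(D_{[j-1]},D_j)\le\mu$ for $j\ge2$. By Lemma 4.3(i), $g(D_{[r-1]})<\gamma$. Consequently,
$$\sum_{j=1}^{r-1}f(D_j)+f(Q\setminus D_{[r-1]})=g(D_{[r-1]})+\sum_{j=2}^{r-1}\lambda(D_{[j-1]},D_j)<\gamma+(r-2)\mu\le f(\mathscr Y),$$
where the last step is Lemma 4.2(ii). Thus $C_1,\dots,C_p$ form a $(p,c)$-obstruction, a contradiction. □

## 5 Local and flexible families

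In this section we verify the hypothesis of Corollary 3.1 for the minimum member of a constraint family. For local families, an anchor is easy to find.

**Lemma 5.1** *For $d=4\sigma k(k-1)\ell$, the list* LIST$(f,k,d)$ *contains the minimum member of every nonempty $\ell$-local family.*

*Proof* Let $\mathscr Y$ be that member, and let $\mathscr S$ consist of its parts with fewer than $\ell$ elements. Let $\mathscr Z\subseteq\mathscr Y\setminus\mathscr S$ have $r\ge2$ parts. By locality, $\mathscr Z$ is the minimum $\ell$-size $r$-partition of its union.

Form $T$ by taking $\ell$ elements from each part of $\mathscr Z$, so that $|T|\le d$. Each partition on the left of (2) is $\ell$-size, and hence $T$ is an anchor of $\mathscr Z$. A $(k-1,\ell)$-obstruction would give a cheaper $\ell$-size $r$-partition, namely $C_1,\dots,C_{r-1}$ together with the remainder, which contains $T$. So Corollary 3.1 applies with $p=k-1$ and $c=\ell$. □

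For a flexible family, an expansion move may destroy feasibility, and we need another argument. We say that an $(M,r-1)$-array $\mathscr C$ in the union of $r$ disjoint sets $\mathscr Z$ *dominates* $\mathscr Z$ if $f(\mathscr C_I)<f(\mathscr Z)$ for every nonempty $I\subseteq[M]$.

**Lemma 5.2** *Let $\mathscr Y=\{Y_1,\dots,Y_r\}$ be a partition of $Q$. Suppose that no subfamily of at least two parts is dominated by an array with $M$ rows. Then $\mathscr Y$ has an anchor with at most $2M(M+1)r^3$ elements.*

*Proof* Put $s=2M(M+1)$, and fix $i\in[r]$. For $J\subseteq[r]\setminus\{i\}$ and $X\subseteq Y_J$, let
$$h_J(X)=f\big((Y_i\cup Y_J)\setminus X\big)+\sum_{j\in J}f(X\cap Y_j).$$
This function is regular by Lemma 2.1. Write $\operatorname{cl}_J$ for its closure. We show by induction on $|J|$ that some set $T_J\subseteq Y_J$ with at most $s|J|^2$ elements satisfies $\operatorname{cl}_J(T_J)=Y_J$. This is trivial for $J=\emptyset$.

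Let $J\ne\emptyset$. Among the sets $Z\subseteq Y_J$ with $|Z\cap Y_j|\le s$ for all $j\in J$, choose one that maximizes $|\operatorname{cl}_J(Z)|$ and, subject to that, minimizes $|Z|$. By Lemma 2.2(ii), $Z$ is independent.

Suppose that $\operatorname{cl}_J(Z)$ contains none of the parts $Y_j$ with $j\in J$. Then $|Z\cap Y_j|=s$ for all $j\in J$, since otherwise we could add an element and enlarge the closure. Divide $Z$ into $s$ cells, each with one element from every $Y_j$, $j\in J$. Lemma 4.3 with $p=M$ gives disjoint sets $C_1,\dots,C_M$, each meeting all these parts, such that for every nonempty $I\subseteq[M]$,
$$h_J(C_I)<h_J(\operatorname{cl}_J(Z))\le h_J(Y_J)=f(Y_i)+\sum_{j\in J}f(Y_j).$$
So the array $C_{aj}=C_a\cap Y_j$ dominates $\{Y_j:j\in J\cup\{i\}\}$, a contradiction.

Hence $Y_j\subseteq\operatorname{cl}_J(Z)$ for some $j\in J$. Put $J'=J\setminus\{j\}$ and $T_J=Z\cup T_{J'}$. The set $\operatorname{cl}_J(T_J)$ contains $Y_j\cup T_{J'}$. For every $X\supseteq Y_j$ we have $h_J(X)=f(Y_j)+h_{J'}(X\setminus Y_j)$. By induction, the minimizer of $h_J$ among the supersets of $Y_j\cup T_{J'}$ is therefore $Y_J$. Thus $\operatorname{cl}_J(T_J)=Y_J$, and $|T_J|\le s|J|+s(|J|-1)^2\le s|J|^2$. This completes the induction.

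Let $T$ consist of one element of each part, together with the set $T_{[r]\setminus\{i\}}$ constructed for each $i$. Then $|T|\le r+sr(r-1)^2\le sr^3$. For $X\subseteq Q\setminus T$ and $J=[r]\setminus\{i\}$, the set $Y_J\setminus X$ contains $T_J$. Hence $h_J(Y_J\setminus X)\ge h_J(Y_J)$, which is (2). □

**Lemma 5.3** *Let $p=(k-1)M$ and $d=4\sigma p(p+1)$. Then* LIST$(f,k,d)$ *contains the minimum member of every nonempty $M$-flexible family.*

*Proof* Let $\mathscr Y$ be that member, and let $\mathscr S$ consist of its parts with fewer than $M$ elements. No subfamily of $\mathscr Y\setminus\mathscr S$ with at least two parts is dominated by an array with $M$ rows, since flexibility would then give a cheaper member.

Let $\mathscr Z\subseteq\mathscr Y\setminus\mathscr S$ have $r\ge2$ parts. By Lemma 5.2, it has an anchor $T$ with $|T|\le2M(M+1)k^3$. This is at most $d$, because $\sigma\ge k^2$ and $2(k-1)\ge k$. If $(\mathscr Z,T)$ had a $(p,1)$-obstruction, any $(r-1)M$ of its sets could be arranged into an array that dominates $\mathscr Z$. So Corollary 3.1 applies with $c=1$. □

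We finish with a supply of flexible families.

**Proposition 5.1** *The following families of $k$-partitions are $M$-flexible.*

*(i) Every $\ell$-local family, with $M=2\ell$.*

*(ii) Given labels on $V$ from a finite abelian group $\Gamma$, the partitions in which every part has label sum zero, with $M=|\Gamma|^{k-1}$. The same holds if one part is exempt.*

*(iii) Given positive weights on $V$ and $b$ forbidden numbers, the partitions in which no part has a forbidden total weight, with $M=kb+1$.*

*Moreover, the union of two $M$-flexible families is $M$-flexible. Their intersection is $N$-flexible, where $N$ depends only on $M$.*

*Proof* Consider an $(M,r-1)$-array as in Definition 2.1.

For (i), take $I=[\ell]$. All removed parts and all new parts have at least $\ell$ elements.

For (ii), each row has a vector of label sums in $\Gamma^{r-1}$. Two of the $M+1$ prefix sums of these vectors coincide, so a nonempty set $I$ of rows sums to zero. Then $r-1$ new parts have sum zero, and the remainder has the same sum as the union of the removed parts.

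For (iii), let $I$ run through $[1],[2],\dots,[M]$. The weight of each of the $r$ new parts changes strictly monotonically, so at most $rb$ of these choices are infeasible.

The claim about unions is immediate. For intersections we use the finite unions theorem [9, Sect. 3.4]. It gives $N=N(M)\ge M$ such that, for every 2-coloring of the nonempty subsets of $[N]$, there are $M$ disjoint nonempty subsets whose nonempty unions all have the same color. Given a member of both families and an array with $N$ rows, color $I$ according to whether the exchange with $\mathscr C_I$ stays in the first family. Merge the rows within each of the $M$ subsets, obtaining an array with $M$ rows. The first family is flexible, so the common color is "yes". The second family is flexible, so one of these exchanges also stays in the second family. □

## 6 Time complexity of Algorithm LIST

**Lemma 6.1** LIST$(f,k,d)$ *runs in $n^{O(kd)}$ time.*

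*Proof* Consider UNIONS$(Q,T,d)$ with $|T|\le d$. There are at most $2^d$ choices of $(T_1,T_2)$. Each of the tables $\alpha$ and $\beta$ has at most $(2n+1)^d$ entries, and each entry takes at most two submodular minimizations. So there are $n^{O(d)}$ choices of $(\gamma,\mu)$. Admissibility of a pair is decided by trying at most $k^d\le n^d$ assignments to classes. Computing one family $\mathscr H_t$ takes at most $2n^d(n+1)^d$ such tests. Hence UNIONS takes $n^{O(d)}$ time.

Let $t(r)$ bound the running time and the output size of SPLIT$(Q,r)$. For an absolute constant $a$, we have $t(1)\le n^{ad}$ and
$$t(r)\le n^{ad}\max_{1\le r'<r}t(r')\,t(r-r').$$
Thus $t(r)\le n^{ad(2r-1)}$. Finally, LIST tries at most $(n+1)^{kd}$ families $\mathscr S$. □

Recall that $\sigma=O(k^2\log^2k)$. Combining Lemma 6.1 with Lemmas 5.1 and 5.3 gives the two main theorems.

**Theorem 6.1** *Let $f$ be submodular, and let all entries of $w$ be at most $\ell$. In $n^{O(\ell k^5\log^2k)}$ time, one can deterministically find a minimum $w$-size $k$-partition or decide that none exists. The same holds for every $\ell$-local family given by a membership oracle.*

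**Theorem 6.2** *Given a submodular function $f$ and integers $k\ge2$ and $M\ge1$, one can deterministically compute in $n^{O(M^2k^5\log^2k)}$ time a list of $k$-partitions that contains a minimum member of every nonempty $M$-flexible family.*

For example, fix a set $\Sigma$ of positive integers that is closed under addition, and let $m$ be its greatest common divisor. Then $\Sigma$ contains all sufficiently large multiples of $m$. The $k$-partitions with all part sizes in $\Sigma$ thus form the intersection of a local family and a zero-sum family. For fixed $k$, a minimum one can be found in polynomial time.

The remaining results use standard constructions to show what cannot be improved.

**Proposition 6.1** *Let $n>k\ell$. Every deterministic algorithm that finds a minimum $\ell$-size $k$-partition makes at least $\binom n{(k-1)\ell}-1$ evaluations on some submodular function.*

*Proof* Let $f_0(X)=|X|(n-|X|)$. Its minimum $\ell$-size $k$-partitions are those with $k-1$ parts of size $\ell$ and one part of size $n-(k-1)\ell>\ell$. For a set $A$ of the latter size, obtain $f_A$ from $f_0$ by lowering the value at $A$ by 1. For incomparable $X$ and $Y$, the submodular inequality for $f_0$ has slack $2|X\setminus Y||Y\setminus X|\ge2$. So $f_A$ is submodular, and its minimum $\ell$-size $k$-partitions all have $A$ as their unique largest part.

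If the run on $f_0$ leaves two such sets $A$ and $A'$ unevaluated, the algorithm returns the same partition for $f_A$ and $f_{A'}$. That partition is wrong for one of them. □

**Theorem 6.3** *Fix $k\ge3$, $m\ge1$ and $0\le\rho<m$. Consider finding a minimum $k$-partition of a submodular function among those whose part sizes are all congruent to $\rho$ modulo $m$. If $\rho=0$, the problem is solvable in deterministic polynomial time. Otherwise it is NP-hard, even for cut functions of weighted graphs.*

*Proof* For $\rho=0$, apply Theorem 6.2 and Proposition 5.1(ii), with $\Gamma=\mathbb Z_m$ and all labels equal to 1.

For $\rho>0$, we reduce from multiway cut with $k$ terminals in an unweighted graph $(V,E)$, which is NP-hard for every fixed $k\ge3$ [7]. Attach $\rho-1$ new leaves to each terminal and $m-1$ new leaves to each other vertex, using edges of weight $|E|+1$. Every partition that separates the terminals extends to a feasible partition with the same cut weight, which is at most $|E|$. An optimal partition therefore cuts no new edge. Each of its parts must contain a terminal, since otherwise its size would be divisible by $m$. So it yields a minimum multiway cut. □

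## 7 Concluding remark

We have shown that the minimum $w$-size $k$-partition problem is polynomial for all fixed $k$ and $w$. For fixed $k$ and $M$, a single list of polynomial size solves the problem under all $M$-flexible constraints.

Our exponents are far from the lower bound in their dependence on $k$. We do not know whether a minimum $\ell$-size $k$-partition can be found in $n^{O(k\ell)}$ time, or whether $M^2$ can be replaced by $M$ in Theorem 6.2.

Flexibility is sufficient for tractability, but it is not necessary. The 2-partitions with two odd parts do not form an $M$-flexible family for any fixed $M$, yet minimum odd cuts can be found in polynomial time [18]. For $k\ge3$, Proposition 5.1 handles one part with a nonzero residue, while Theorem 6.3 shows that three such parts can make the problem NP-hard. Our method does not settle the case of exactly two.
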